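# Certifying the excess risk by active label requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates of convergence describe how fast a learner approaches the Bayes risk under assumptions that cannot be checked. They do not tell the learner when it may stop. We determine how many labels are needed to verify that a predictor is close to the Bayes risk, when labels may be requested repeatedly and the guarantee must hold for every distribution. For any bounded loss on a finite label set, we give an upper confidence bound on the excess risk. We prove that it is optimal at every distribution with a nonatomic marginal, up to a factor that depends only on the loss and the number of classes. In binary classification with $n$ labels and fixed confidence, the optimal bound is, up to universal constants, the true excess risk plus $\mathbb E\min\{(n|2\eta(X)-1|)^{-1},n^{-1/2}\}$, where $\eta$ is the regression function. As a consequence, any learner can be made self-verifying at a nearly optimal extra cost. This identifies exactly which minimax exponents of nonparametric active learning are compatible with verification.

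## 1 Introduction

An active learner chooses the points whose labels it pays for. To benefit from this choice, it must also decide when to stop paying. Finding a good classifier and knowing that it is good are different tasks, and in noise-free problems the second can be much more expensive than the first (Balcan et al., 2010).

In the nonparametric setting the benchmark is the Bayes risk. The cost of the first task is well understood under smoothness and margin assumptions (Castro and Nowak, 2008; Minsker, 2012; Locatelli et al., 2017). However, a stopping rule derived from these results is correct only if their assumptions hold. A validation sample does not remove the difficulty: it estimates the risk of the classifier, but says little about the Bayes risk (Devroye et al., 1996; Antos et al., 1999). To our knowledge, the cost of the second task has remained undetermined:

> How many label requests are needed to certify, with no assumption on the distribution, that a predictor is within $\epsilon$ of the Bayes risk?

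In this paper we answer the question for each distribution separately, and for every bounded loss on a finite label set.

Section 2 gives the definitions, and Section 3 discusses earlier work. Section 4 describes the algorithm. Section 5 states the results and outlines the proofs, and Section 6 concludes. Complete proofs are in Appendix A.

## 2 Preliminaries

### 2.1 Active learning setting

Let $(\mathcal X,\rho)$ be a complete separable metric space and $\mathcal Y$ a set of $K\ge2$ labels. Let $\Sigma$ be the set of probability vectors on $\mathcal Y$, with vertices $e_y$. A distribution $P$ consists of a marginal $P_X$ and a measurable map $\eta:\mathcal X\to\Sigma$. When $\mathcal Y=\{0,1\}$, we identify $\eta(x)$ with the probability of the label 1.

The learner may draw unlabeled points from $P_X$. A label request at $x$ returns an independent draw from $\eta(x)$, and the same point may be submitted several times. This is the oracle of Castro and Nowak (2008) and Locatelli et al. (2017). Proposition 3 treats a pool in which each point has a single label.

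Let $\ell(a,y)\in[0,1]$ be the loss of a prediction $a$, taken from an arbitrary set. For $q\in\Sigma$, put

$$\ell(a,q)=\sum_y q_y\,\ell(a,y),\qquad H(q)=\inf_a\ell(a,q),\qquad \phi_a(q)=\ell(a,q)-H(q).$$

The function $\phi_a$ is convex and continuous, with values in $[0,1]$. A predictor is a map $h$ such that each $\ell(h(\cdot),y)$ is measurable. The Bayes risk and the excess risk are

$$R^*=\mathbb E\,H(\eta(X)),\qquad \mathcal E_P(h)=\mathbb E\,\phi_{h(X)}(\eta(X)).$$

Set $\kappa=\inf_a\max_y\phi_a(e_y)\le1$. If $\kappa=0$, constant predictors have arbitrarily small excess risk under all distributions, so we assume $\kappa>0$. We have $\kappa=1$ for the 0–1 loss. We have $\kappa=1/4$ for the square loss $(a-y)^2$ with $a\in[0,1]$ and $y\in\{0,1\}$.

### 2.2 Certificates

**Definition 1 (Validity).** A procedure that outputs a predictor $\hat h$ and a number $U$ is *$\delta$-valid* if, under every $P$, the event $\mathcal E_P(\hat h)>U$ has probability at most $\delta$. We call $U$ a *certificate*. The predictor may be fixed in advance or learned.

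**Definition 2 (Self-verifying learner).** A learner that decides when to halt is *$(\epsilon,\delta)$-self-verifying* if, under every $P$, the probability that it halts with excess risk above $\epsilon$ is at most $\delta$.

Let $\hat q_t$ be the empirical distribution of $t$ independent draws from $q$. Set

$$b_0(q)=1,\qquad b_t(q)=H(q)-\mathbb E\,H(\hat q_t)\quad(t\ge1).$$

Thus $b_t$ is the amount by which $t$ labels underestimate the Bayes risk at one point.

**Definition 3 (Verification profile).** For an integer $N\ge1$ and $\epsilon>0$, let

$$\Psi_P(N)=\frac1N\sum_{t=0}^{N-1}\mathbb E\,b_t(\eta(X)),\qquad V_P(\epsilon)=\min\{N:\Psi_P(N)\le\epsilon\}.$$

Appendix A.2 shows that $\Psi_P(N)$ is nonincreasing, that $N\Psi_P(N)$ is nondecreasing, and that

$$1/N\le\Psi_P(N)\le2\sqrt{K/N}.\tag{1}$$

### 2.3 Noise and regularity assumptions

The main theorems use neither of the following assumptions. The first serves to express them as rates, and the second to transfer the algorithm to a pool. Let $\Delta(x)$ be the difference between the two largest coordinates of $\eta(x)$. For two labels, $\Delta=|2\eta-1|$.

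**Definition 4 (Margin noise; Mammen and Tsybakov, 1999).** For some $\beta\ge0$ and $C_0\ge1$,

$$P_X(\Delta(X)\le u)\le C_0u^\beta\quad\text{for all }u>0.\tag{H1}$$

**Definition 5 (Smoothness relative to the marginal).** For some $\lambda\in(0,1]$ and $L_0\ge1$, and all $x,z$ in the support of $P_X$,

$$\mathrm{TV}(\eta(x),\eta(z))\le L_0\,P_X\big(B(x,\rho(x,z))\big)^\lambda.\tag{H2}$$

Here $B$ denotes an open ball and TV the total variation distance. The condition goes back to Chaudhuri and Dasgupta (2014). We use the pointwise form found in Ndjia Njike and Siebert (2020).

## 3 Verification in nonparametric learning

### 3.1 Previous work

Consider binary classification on $[0,1]^d$ with an $\alpha$-Hölder regression function, $\alpha\le1$. Under a strong density assumption and (H1) with $\alpha\beta<d$, an active learner reaches excess risk $\epsilon$ with

$$\tilde O(\epsilon^{-\theta})\ \text{labels},\qquad \theta=\frac{2\alpha+d-\alpha\beta}{\alpha(1+\beta)}.\tag{2}$$

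Here $\tilde O$ hides logarithmic factors, and the exponent is minimax optimal (Minsker, 2012; Locatelli et al., 2017). Locatelli et al. attain (2) without knowing $\alpha$ and $\beta$, but their learner receives a budget and does not certify its output. The distinction between learning and self-verifying learning was developed for VC classes by Balcan et al. (2010) and Hanneke (2012).

With passive data and a nonatomic marginal, label noise cannot be distinguished from an irregular deterministic labeling. This rules out distribution-free estimation of the Bayes risk (Devroye et al., 1996) and limits inference on $\eta$ (Barber, 2020). Even under smoothness, honest $L_2$ confidence balls adapt only over a limited range of regularities (Robins and van der Vaart, 2006).

Repeated labels remove the first obstacle. Ishida et al. (2023) and Ushio et al. (2026) estimate the Bayes error from a fixed number $t$ of labels per point and bound the bias $b_t$. Johnson et al. (2024) obtain distribution-free statements about $\eta$ from pairs of labels. Multilevel Monte Carlo estimates nested expectations such as the binary Bayes error with $O(\epsilon^{-2}\log^2(1/\epsilon))$ samples; see Haji-Ali and Spence (2023). These results do not determine the cost of certification, which we show can be as low as $1/\epsilon$.

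### 3.2 Link with sequential sampling of coins

A point $x$ can be viewed as a coin drawn from a population. Discarding coins early is standard in infinite-armed bandits (Berry et al., 1997; Jamieson et al., 2016), and Wang et al. (2022) prove lower bounds for several functionals in that model. Lee and Valiant (2021) stop flipping a coin as soon as one side loses its majority, in order to estimate a mixture proportion. Our subroutine reduces to that rule for the binary 0–1 loss.

For other losses we use two known ideas. The expected empirical optimality gap decreases with the sample size and bounds the true gap from above (Mak et al., 1999). Monotone approximations of this kind can be realized by randomized stopping rules, as in Bernoulli factories (Nacu and Peres, 2005; Łatuszyński et al., 2011).

Our lower bound replaces a distribution by a random empirical version of it. This device appears in impossibility proofs such as that of Barber (2020). Here it must be applied at all sample sizes at once, against an adaptive learner. Lemma 4 makes this possible without a logarithmic loss.

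### 3.3 Contributions of the current work

- We give a certificate that is valid for all distributions and requires no noise or smoothness parameter (Theorem 1).
- We prove a matching lower bound at each distribution with a nonatomic marginal, even for procedures designed for that distribution (Theorem 2).
- We show that the extra cost of self-verification is essentially $V_P(\epsilon)\log(1/\delta)$ labels (Theorem 3). The exponent in (2) survives verification if and only if $2\alpha\beta\le\alpha+d$ (Corollary 1).
- We show that label requests fixed in advance give polynomially larger certificates (Proposition 2).

## 4 JACE algorithm

### 4.1 Setting

The algorithm JACE (Jackknife Audit for Certifying the Excess risk) examines a predictor $h$ at random points. At each point it starts an *audit*, which requests labels for as long as they give evidence against $h(x)$.

The audit is designed so that its probability of never ending is exactly $\mathcal E_P(h)$. If many audits fit within the budget, the excess risk must therefore be small. The certificate depends on the labels only through the number of audits.

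### 4.2 Algorithm

**Algorithm 1: JACE**

*Input:* a predictor $h$, a budget $n$, a confidence parameter $\delta\in(0,1)$ and a tolerance $\gamma\in(0,1]$.

1. Set $m=\lceil6\gamma^{-2}\log(1/\delta)\rceil$ and $N=\lfloor n/m\rfloor$. If $N=0$, return $U=1$.
2. Set $M=0$.
3. Until $mN$ labels have been requested in total:
   - draw $X\sim P_X$ and increase $M$ by one;
   - run `Audit`$(X,\phi_{h(X)})$, interrupting it when it has used $N$ labels or when the total reaches $mN$.
4. Return $U=(1+\gamma)m/M$.

### 4.3 `Audit` subroutine

Let $\hat q_t$ be the empirical distribution of the first $t$ labels at $x$. Let $\hat q_t^{-i}$ be the empirical distribution obtained by leaving out the $i$-th label.

**Algorithm 2: `Audit`**

*Input:* a point $x$ and a continuous convex function $\phi:\Sigma\to[0,1]$.

For $t=1,2,\dots$:

1. Request a label at $x$ and set $F_t=\phi(\hat q_t)$.
2. Set $G_1=1$, and $G_t=\frac1t\sum_{i\le t}\phi(\hat q_t^{-i})$ for $t\ge2$.
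3. Continue with probability $F_t/G_t$, where $0/0=0$. Otherwise stop.

For $t\ge2$, the vector $\hat q_t$ is the average of the $\hat q_t^{-i}$, so convexity gives $F_t\le G_t$. For the binary 0–1 loss the rule is deterministic: stop as soon as at least half of the labels agree with $h(x)$.

### 4.4 `LearnAndVerify` procedure

Let $\mathcal A(n)$ be any learner that returns a predictor after at most $n$ requests.

**Algorithm 3: `LearnAndVerify`**

*Input:* $\mathcal A$, $\epsilon$ and $\delta$.

For $j=1,2,\dots$, using fresh data each time:

1. Compute $h_j=\mathcal A(2^j)$.
2. Compute $U_j=\mathrm{JACE}(h_j,2^j,\delta/(2j^2),1)$.
3. If $U_j\le\epsilon$, halt and return $h_j$.

## 5 Theoretical motivations

### 5.1 Main results

**Theorem 1 (Certificate of JACE).** *Let $N\ge1$ be as in Algorithm 1. For every $P$ and every $h$, each of the two inequalities*

$$\mathcal E_P(h)\ \le\ U\ \le\ (1+\gamma)^2\big(\mathcal E_P(h)+\Psi_P(N)\big)$$

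*holds with probability at least $1-\delta$.*

**Theorem 2 (Lower bound at every distribution).** *Let $\delta\le1/16$, and let $P$ have a nonatomic marginal. Consider a $\delta$-valid procedure that requests at most $n$ labels. For every integer*

$$N\ge\frac K\kappa\max\Big\{1,\frac{2180\,n}{\log(1/\delta)}\Big\},$$

*with probability at least $1/2$ under $P$,*

$$U\ge\tfrac18\big(\mathcal E_P(\hat h)+\Psi_P(N)\big).$$

Take $\gamma=1$ and $n\ge7\log(1/\delta)$. By the monotonicity properties of $\Psi_P$, the two theorems show that the smallest valid certificate at $P$ has the order

$$\mathcal E_P(h)+\Psi_P\big(\lceil n/\log(1/\delta)\rceil\big).$$

The upper and lower bounds differ by a factor $O(K/\kappa)$, which is a universal constant in binary classification.

**Theorem 3 (Label complexity of self-verification).** *Let $\epsilon\in(0,1)$ and $\delta\le1/16$.*

*(a) `LearnAndVerify` is $(\epsilon,\delta)$-self-verifying for every $\mathcal A$. It halts almost surely under each $P$ for which $\mathcal E_P(\mathcal A(n))\to0$ in probability.*

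*(b) Suppose that for every $n\ge\Lambda$, we have $\mathcal E_P(\mathcal A(n))\le\epsilon/8$ with probability at least $1-\delta$. Let $V=V_P(\epsilon/8)$. With probability at least $1-2\delta$, `LearnAndVerify` halts after at most*

$$C\Big(\Lambda+V\log\frac{\log V}{\delta}\Big)$$

*requests, where $C$ is a universal constant.*

*(c) Let $P_X$ be nonatomic and $\epsilon\le\kappa/(16K)$. With probability at least $1/2$ under $P$, any $(\epsilon,\delta)$-self-verifying learner fails to halt within*

$$\frac{\kappa}{4360K}\,V_P(8\epsilon)\log(1/\delta)$$

*requests.*

The profile is explicit for the usual losses.

**Proposition 1 (Explicit profiles).** *Let $\Gamma_P(N)=\mathbb E\min\{(N\Delta(X))^{-1},N^{-1/2}\}$.*

*(a) For the 0–1 loss, $\Psi_P\le2\Gamma_P$ for every $K$, and $\Psi_P\ge\Gamma_P/64$ for $K=2$. Under (H1), we have the following bounds.*

| Margin exponent | $\Psi_P(N)$ | $V_P(\epsilon)$ |
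|---|---|---|
| $0\le\beta<1$ | $O(N^{-(1+\beta)/2})$ | $O(\epsilon^{-2/(1+\beta)})$ |
| $\beta=1$ | $O(N^{-1}\log N)$ | $O(\epsilon^{-1}\log(1/\epsilon))$ |
| $\beta>1$ | $O(N^{-1})$ | $O(\epsilon^{-1})$ |

*(b) For the binary square loss, $\Psi_P(N)=\frac1N\big(1+R^*\sum_{t=1}^{N-1}1/t\big)$.*

**Corollary 1 (Verifiable rates).** *Consider the binary 0–1 loss with fixed $\delta\le1/16$. Let $P$ have a nonatomic marginal and satisfy (H1), and let $\mathcal A$ attain (2) at $P$, with $\alpha\beta<d$. Then, with probability at least $1-2\delta$, `LearnAndVerify` uses $\tilde O(\epsilon^{-\max\{\theta,1\}})$ labels.*

*If $2\alpha\beta\le\alpha+d$, this is the minimax order (2). Otherwise $\theta<1$, while every self-verifying learner needs $\Omega(1/\epsilon)$ labels at $P$ with probability at least $1/2$.*

**Proposition 2 (Sequential requests are needed).** *Let $\beta>0$ and $\delta\le1/16$. Consider a $\delta$-valid certificate for $h\equiv1$ on $[0,1]$, under the binary 0–1 loss, whose $n$ requests are chosen before any label is seen. For large $n$, there is a distribution satisfying (H1) with $C_0=1$ under which $\mathcal E_P(h)=0$ and*

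$$U\ge c_\beta\,n^{-(1+\beta)/(2+\beta)}$$

*with probability at least $1/2$. Here $c_\beta>0$ depends only on $\beta$.*

**Proposition 3 (One label per point).** *Assume (H2), and let $v=\lceil(nL_0/\delta)^{1/\lambda}\rceil$. Split an i.i.d. pool of size $n(v+1)$ into $n$ points to be audited and $n$ blocks of size $v$. When the $s$-th request of JACE is made at $x$, answer it with the label of the nearest neighbor of $x$ in block $s$. Then each inequality of Theorem 1 holds with probability at least $1-2\delta$.*

Some remarks are in order.

1. The factor $\log V$ inside the logarithm in Theorem 3(b) comes from testing repeatedly. By (1), $\log V=O(\log(K/\epsilon))$, so it only affects constants when $\delta\le1/\log(K/\epsilon)$.

2. For the square loss, $\mathcal E_P(h)=\|h-\eta\|_{L_2(P_X)}^2$. JACE therefore gives a confidence ball around any estimator, valid for all measurable $\eta$. For fixed $\delta$, its squared radius is at most $4\|h-\eta\|^2+O(\log n/n)$. By Theorem 2, the logarithm is necessary at every distribution with $R^*>0$ and a nonatomic marginal.

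3. Using the labels of neighbors in place of repeated labels follows Hanneke (2018) and Ndjia Njike and Siebert (2020). In Proposition 3, a pessimistic choice of $(\lambda,L_0)$ enlarges the pool but costs no additional label. Theorem 2 does not cover procedures that are valid only under a fixed (H2).

### 5.2 Proof sketch of Theorems 1 and 2

1. **Length of an audit.** At a random point, the number $\tau$ of labels used by an uninterrupted audit satisfies
$$\mathbb P(\tau>t)=\mathcal E_P(h)+\mathbb E\,b_t(\eta(X)),\qquad t\ge1.$$
Letting $t\to\infty$ gives the validity of $U$. Summing over $t<N$ gives the mean cost of an audit, and hence the size of $U$.

2. **A random alternative.** For each power of two $t<N$, we replace $\eta(x)$ by the empirical distribution of $t$ of its own labels, on a fraction of order $t/N$ of the space. We also make the label deterministic on a fraction of order $1/N$. Any predictor chosen without knowledge of these changes then has excess risk at least of order $\Psi_P(N)$.

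3. **Information per label.** A request carries $O(1/N)$ information about the change at each scale $t$. Adding these bounds would lose a factor $\log N$. However, each change preserves the mean of $\eta(x)$, so it is nearly invisible until a certain quadratic process reaches $t$. The scales then contribute a geometric series, and a request carries $O(1/N)$ information about all of them together.

## 6 Conclusion and future work

The cost of verifying that a predictor is nearly Bayes optimal is governed by one quantity: the plug-in bias of the Bayes risk, averaged over the number of labels per point. One algorithm attains this cost simultaneously at all distributions with a nonatomic marginal, and it can supply a stopping rule to any learner.

Three questions remain. Our bounds differ by a factor of order $K$, and we do not know whether this can be avoided for the 0–1 loss. We have not removed the iterated logarithm in Theorem 3(b). Finally, when $P_X$ has heavy atoms, Theorem 1 still applies, but smaller certificates may exist.

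## A Detailed proofs

Sections A.2 and A.3 prove Theorem 1. Sections A.4 to A.6 prove Theorem 2. Section A.7 proves Theorem 3, and the last two sections prove the remaining statements.

### A.1 Notations and standard tools

Let $\mathcal T=\{1,2,4,\dots\}$ and $u_+=\max\{u,0\}$. We use the following Chernoff bounds for a sum $S$ of independent $[0,1]$-valued variables with mean $\mu$:

$$\mathbb P(S\le m)\le e^{-(\mu-m)^2/(2\mu)}\quad(0\le m\le\mu),\tag{3}$$

$$\mathbb P(S\ge(1+\gamma)\mu_0)\le e^{-\gamma^2\mu_0/3}\quad(\mu_0\ge\mu,\ 0<\gamma\le1).\tag{4}$$

**Lemma 1 (Change of measure).** *Let $\mathcal L>0$ be a random variable and $E$ an event, with $\mathbb E\mathcal L\le1$ and $\mathbb E[\mathcal L1_E]\le\delta$. Then*

$$\mathbb P(E)\log(1/\delta)\le\log2+\mathbb E[-\log\mathcal L].$$

*Proof.* The variable $\mathcal L\,\delta^{-1_E}$ has mean at most 2. Apply Jensen's inequality to its logarithm. ∎

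### A.2 Length of an audit

**Lemma 2.** *Let $\tau$ be the number of labels used by `Audit` with a function $\phi$, when the labels are i.i.d. with law $q$. Then $\mathbb P(\tau>t)=\mathbb E\,\phi(\hat q_t)$ for all $t\ge1$, and $\mathbb P(\tau=\infty)=\phi(q)$.*

*Proof.* Generate all labels $Y_1,Y_2,\dots$ in advance. Given the labels, the probability of $\{\tau>t\}$ is $\pi_t=\prod_{s\le t}F_s/G_s$. We show by induction that $\mathbb E[\pi_t\mid\hat q_t]=F_t$. This is clear for $t=1$.

For $t\ge2$, the independence of $Y_t$ and the induction hypothesis give $\mathbb E[\pi_{t-1}\mid\hat q_{t-1},Y_t]=F_{t-1}$. Since $\hat q_t$ is a function of $(\hat q_{t-1},Y_t)$,

$$\mathbb E[\pi_{t-1}\mid\hat q_t]=\mathbb E[F_{t-1}\mid\hat q_t]=G_t,$$

where the last equality follows from exchangeability. Multiplying by $F_t/G_t$, which is a function of $\hat q_t$, completes the induction. This includes the case $G_t=0$, since then $F_t=0$.

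Taking expectations gives the first claim. The second follows from the law of large numbers and the continuity of $\phi$. ∎

Since $\ell(a,\cdot)$ is linear,

$$\mathbb E\,\phi_a(\hat q_t)=\phi_a(q)+b_t(q)\qquad(t\ge1).\tag{5}$$

Lemma 2 therefore gives $1=b_0\ge b_1\ge\dots\ge0$. This proves the monotonicity properties of $\Psi_P$ and the lower bound in (1).

Moreover, $|H(q)-H(q')|\le\mathrm{TV}(q,q')$, so $b_t\le\frac12\sum_y\sqrt{q_y/t}\le\frac12\sqrt{K/t}$. Hence $N\Psi_P(N)\le1+\sqrt{KN}$, which gives the upper bound in (1).

### A.3 Proof of Theorem 1

Let $\tau_1,\tau_2,\dots$ be the lengths of uninterrupted audits at independent points. They are i.i.d. By Lemma 2 and (5),

$$\mathbb P(\tau_i=\infty)=\mathcal E_P(h),\qquad \mathbb E\min\{\tau_i,N\}\le N\Phi,\quad\text{where }\Phi=\mathcal E_P(h)+\Psi_P(N).$$

The number $M$ of audits is the first $j$ such that $\sum_{i\le j}\min\{\tau_i,N\}\ge mN$.

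*First inequality.* We may assume $\mathcal E_P(h)>0$. The first $M-1$ audits use fewer than $mN$ labels, so at most $m$ of $\tau_1,\dots,\tau_M$ are infinite.

If $U<\mathcal E_P(h)$, then $M\ge M_0:=\lfloor(1+\gamma)m/\mathcal E_P(h)\rfloor+1$. In that case at most $m$ of $\tau_1,\dots,\tau_{M_0}$ are infinite. Their number is binomial with mean at least $(1+\gamma)m$. By (3), the probability of this event is at most

$$\exp\Big(-\frac{\gamma^2m}{2(1+\gamma)}\Big)\le\delta.$$

*Second inequality.* If $U>(1+\gamma)^2\Phi$, then $M\le M_1:=\lfloor m/((1+\gamma)\Phi)\rfloor$. Hence $\sum_{i\le M_1}\min\{\tau_i,N\}/N\ge m$. This sum has mean at most $m/(1+\gamma)$. By (4), the probability is at most $e^{-\gamma^2m/6}\le\delta$. ∎

### A.4 Likelihood ratios of resampled labels

Fix $q\in\Sigma$. In this section, sums over $k$ range over the support of $q$. Let $Y_1,Y_2,\dots$ be i.i.d. with law $q$, and let $n_k(s)$ count the label $k$ among the first $s$ of them.

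Let $q'$ be the empirical distribution of $t$ further independent draws $Y'_1,\dots,Y'_t$ from $q$. Write $\mathbb E'$ for the expectation over these draws. Define

$$L_t(s)=\mathbb E'\prod_{i\le s}\frac{q'_{Y_i}}{q_{Y_i}},\qquad W_s=\sum_k\frac{(n_k(s)-sq_k)^2}{q_k},\qquad D_s=Ks+W_s.$$

For each $t$, the process $L_t(s)$ is a nonnegative martingale in $s$ with $L_t(0)=1$.

**Lemma 3.** *If $D_s\le t/2$, then $|L_t(s)-1|\le11D_s/t$. Moreover, $L_t(s+1)\le5$ whatever the next label is.*

*Proof.* Write $n_k=n_k(s)$ and $g_k=n_k/q_k-s$. Then $\sum_kq_kg_k=0$ and $\sum_kq_kg_k^2=W_s$. We first show that

$$-s\le g_k\le s+2q_kg_k^2.\tag{6}$$

Only the case $g_k>s$ needs an argument. There $n_k>2sq_k$, so $n_k\ge1$ and $q_kg_k=n_k-sq_k>1/2$. This gives $g_k\le2q_kg_k^2$.

From (6) we obtain

$$|g_k|\le2D_s\le t,\qquad \sum_k\frac{n_k}{q_k}=\sum_k(g_k+s)\le2D_s.\tag{7}$$

Put

$$z_k=\frac{q'_k}{q_k}-1,\qquad \Pi=\prod_k(1+z_k)^{n_k},\qquad Z=\sum_kn_kz_k=\frac1t\sum_{j\le t}g_{Y'_j}.$$

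Then $L_t(s)=\mathbb E'\Pi$, $\mathbb E'Z=0$ and $\mathbb E'Z^2=W_s/t$.

*Upper bounds.* We have $\Pi\le e^Z$. Since $e^u\le1+u+u^2$ for $|u|\le1$, (7) gives $\mathbb E'\exp(g_{Y'_1}/t)\le1+W_s/t^2$. Thus

$$L_t(s)\le e^{W_s/t}\le1+2W_s/t.$$

If the next label is $k$, the symmetry of $Z$ in the $Y'_j$ gives

$$L_t(s+1)\le\frac{\mathbb E'[e^Z1\{Y'_1=k\}]}{q_k}\le e^{g_k/t}\,e^{W_s/t}\le e^{3/2}<5.$$

*Lower bound.* We claim that

$$\Pi\ge1+Z-Z^2-5\sum_kn_kz_k^2.\tag{8}$$

Suppose that $z_k\ge-1/2$ whenever $n_k\ge1$. Using $\log(1+z)\ge z-z^2$ for $z\ge-1/2$, we get

$$\Pi\ge1+\log\Pi\ge1+Z-\sum_kn_kz_k^2.$$

Otherwise $\sum_kn_kz_k^2\ge1/4$. Since $1+Z-Z^2\le5/4$, the right side of (8) is then nonpositive. This proves (8).

Finally, $\mathbb E'z_k^2\le1/(tq_k)$. Taking expectations in (8) and using (7),

$$L_t(s)\ge1-W_s/t-10D_s/t\ge1-11D_s/t.\qquad∎$$

**Lemma 4 (Sum over all scales).** *For every bounded stopping time $\tau$ of the sequence $(Y_s)$,*

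$$\sum_{t\in\mathcal T}t\;\mathbb E\big(\sqrt{L_t(\tau)}-1\big)^2\le725\,K\,\mathbb E\tau.$$

*Proof.* Let $D^*=\max_{s\le\tau}D_s$ and $\sigma_t=\min\{s:D_s>t/2\}\ge1$.

On the event $\{\sigma_t>\tau\}=\{D^*\le t/2\}$, Lemma 3 gives

$$\big(\sqrt{L_t(\tau)}-1\big)^2\le(L_t(\tau)-1)^2\le121(D^*/t)^2.$$

On its complement we use $(\sqrt u-1)^2\le1+u$. Optional stopping, and Lemma 3 at time $\sigma_t-1$, give

$$\mathbb E[L_t(\tau)1\{\sigma_t\le\tau\}]=\mathbb E[L_t(\sigma_t)1\{\sigma_t\le\tau\}]\le5\,\mathbb P(D^*>t/2).$$

Summing two geometric series, the left side of the lemma is at most

$$\mathbb E\Bigg[\sum_{t\in\mathcal T,\ t\ge2D^*}\frac{121(D^*)^2}{t}+\sum_{t\in\mathcal T,\ t<2D^*}6t\Bigg]\le(121+24)\,\mathbb ED^*.$$

Each $n_k(s)-sq_k$ is a martingale whose increments have variance at most $q_k$. Doob's inequality and Wald's second identity give

$$\mathbb E\max_{s\le\tau}(n_k(s)-sq_k)^2\le4q_k\,\mathbb E\tau.$$

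Hence $\mathbb ED^*\le5K\,\mathbb E\tau$, which completes the proof. ∎

### A.5 The alternative at one point

Fix an integer $N\ge K/\kappa$. For $t\in\mathcal T$ with $t<N$, put $w_t=t/(4N)$. These weights sum to at most $1/2$. Let $p=K/(2\kappa N)\le1/2$. Define a probability measure on $\Sigma$ by

$$\nu_q=\frac pK\sum_{y\in\mathcal Y}\delta_{e_y}+(1-p)\Big[\Big(1-\sum_tw_t\Big)\delta_q+\sum_tw_t\,\mathrm{Law}(\hat q_t)\Big],$$

where $\delta_q$ denotes the point mass at $q$. For i.i.d. labels with law $q$, let

$$A(s)=\int\prod_{i\le s}\frac{q'_{Y_i}}{q_{Y_i}}\,d\nu_q(q').$$

**Lemma 5.** *For every prediction $a$ and every bounded stopping time $\tau\ge1$,*

$$\int\phi_a\,d\nu_q\ge\frac18\Big(\phi_a(q)+\frac1N\sum_{t=0}^{N-1}b_t(q)\Big),\tag{9}$$

$$\mathbb E[-\log A(\tau)]\le\frac{545K}{\kappa N}\,\mathbb E\tau.\tag{10}$$

*Proof.* The vertices contribute at least $p\kappa/K=1/(2N)$ to the integral. The point mass at $q$ contributes at least $\phi_a(q)/4$. By (5) and the monotonicity of $b_t$, the component of index $t$ contributes at least

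$$\frac{t\,b_t(q)}{8N}\ge\frac1{8N}\sum_{t\le s<2t}b_s(q).$$

Adding these contributions proves (9).

For (10), drop the vertex component. This gives $A(\tau)\ge(1-p)A_0$, where

$$A_0=1+\sum_tw_t(L_t(\tau)-1)\ge1/2,\qquad \mathbb EA_0=1.$$

For $u\ge1/2$ and $z=\sqrt u-1$, we have

$$u-1-\log u=z^2+2\big(z-\log(1+z)\big)\le3z^2.$$

The function $u\mapsto(\sqrt u-1)^2$ is convex and vanishes at 1. Jensen's inequality and Lemma 4 therefore give

$$\mathbb E[-\log A_0]\le3\sum_tw_t\,\mathbb E\big(\sqrt{L_t(\tau)}-1\big)^2\le\frac{544K}{N}\,\mathbb E\tau.$$

Finally, $-\log(1-p)\le2p=K/(\kappa N)$. Since $\tau\ge1$ and $\kappa\le1$, (10) follows. ∎

### A.6 Proof of Theorem 2

Let $\zeta$ collect the internal randomness of the procedure and its unlabeled sample. All distributions below have marginal $P_X$, so the law of $\zeta$ is the same under each of them. A *transcript* consists of $\zeta$ and the labels received.

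Let $x_1,x_2,\dots$ be the distinct points queried, in order of first appearance, and let $\tau_i\ge1$ be the number of requests at $x_i$. Let $A_i$ be the process of Section A.5 for $q=\eta(x_i)$ and the labels received at $x_i$. Define

$$\mathcal L=\prod_iA_i(\tau_i),\qquad T=\tfrac18\big(\mathcal E_P(\hat h)+\Psi_P(N)\big).$$

Both are functions of the transcript. Each factor of $\mathcal L$ is at least $1/4$.

**Step 1: information.** Under $P$, generate the labels at the $i$-th distinct point from the $i$-th of $n$ independent streams of uniform variables. Condition on $\zeta$ and on all streams except the $i$-th. This determines whether $x_i$ exists and where it is. If it exists, its labels are i.i.d. with law $\eta(x_i)$, and $\tau_i$ is a bounded stopping time for them. Applying (10) and summing over $i$,

$$\mathbb E_P[-\log\mathcal L]\le\frac{545Kn}{\kappa N}\le\frac14\log\frac1\delta.\tag{11}$$

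**Step 2: random distributions.** Choose a refining sequence of finite Borel partitions $\mathcal C_r$ of $\mathcal X$ that separates points and whose largest cell mass $\mu_r$ tends to zero. Such a sequence exists because $P_X$ is nonatomic: take a Borel injection of $\mathcal X$ into $[0,1]$ and pull back the dyadic intervals.

Represent $\nu_q$ as the law of $Q(q,\omega)$, with $Q$ jointly measurable and a seed $\omega$ whose law does not depend on $q$. The seed selects the mixture component and supplies the uniform variables that generate $\hat q_t$.

Give each cell $c\in\mathcal C_r$ an independent seed $\omega_c$. Let $P^\omega$ have marginal $P_X$ and label distribution $Q(\eta(x),\omega_c)$ at $x\in c$. Let $\mathbb P_r$ be the joint law of the seeds and of the run under $P^\omega$.

Let $S_r$ be the set of transcripts in which distinct queried points lie in distinct cells. These sets increase to the set of all transcripts. Given $\zeta$, consider a transcript in $S_r$ that has positive probability under $P$. Its queried points have independent seeds, so its probability under $\mathbb P_r$ is $\mathcal L$ times its probability under $P$.

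Thus $\mathbb P_r(E)\ge\mathbb E_P[\mathcal L1_{E\cap S_r}]$ for every transcript event $E$. By monotone convergence,

$$\mathbb E_P[\mathcal L1_E]\le\liminf_{r\to\infty}\mathbb P_r(E).\tag{12}$$

In particular, $\mathbb E_P\mathcal L\le1$.

**Step 3: validity.** Under $\mathbb P_r$, condition on the transcript. This fixes $\hat h$ and $U$. At most $n$ cells contain a queried point, and the seeds of the other cells remain independent with their original law. The excess risk $\mathcal E_{P^\omega}(\hat h)$ is at least

$$\sum_{c\text{ not queried}}\ \int_c\phi_{\hat h(x)}\big(Q(\eta(x),\omega_c)\big)\,dP_X(x).$$

By (9), this sum has conditional mean at least $T-n\mu_r$. Its conditional variance is at most $\sum_cP_X(c)^2\le\mu_r$.

Fix $\xi>0$ and take $r$ large enough that $n\mu_r\le\xi/2$. On $\{U<T-\xi\}$, Chebyshev's inequality shows that $\mathcal E_{P^\omega}(\hat h)>U$ with conditional probability at least $1-4\mu_r/\xi^2$. The procedure is valid under each $P^\omega$, so

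$$(1-4\mu_r/\xi^2)\,\mathbb P_r(U<T-\xi)\le\delta.$$

Applying (12) and then letting $\xi\downarrow0$ gives $\mathbb E_P[\mathcal L1\{U<T\}]\le\delta$.

**Step 4: conclusion.** By Lemma 1, (11) and $\delta\le1/16$,

$$\mathbb P_P(U<T)\le\frac{\log2}{\log(1/\delta)}+\frac14\le\frac12.\qquad∎$$

### A.7 Label complexity: proof of Theorem 3

Write $\delta_j=\delta/(2j^2)$, $m_j=\lceil6\log(1/\delta_j)\rceil$ and $V=V_P(\epsilon/8)$. Define all rounds, whether or not the procedure has already halted.

**(a)** Apply Theorem 1 conditionally on $h_j$. The probability that $U_j<\mathcal E_P(h_j)$ for some $j$ is at most $\sum_j\delta_j\le\delta$. So the procedure is self-verifying.

If $2^j\ge m_jV$, the parameter $N$ of round $j$ is at least $V$. The second inequality of Theorem 1, with $\gamma=1$, then gives

$$\mathbb P(U_j>\epsilon)\le\delta_j+\mathbb P\big(\mathcal E_P(h_j)>\epsilon/8\big).\tag{13}$$

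For a consistent learner the right side tends to zero. Hence the procedure halts almost surely.

**(b)** Let $J$ be the first $j$ with $2^j\ge\max\{\Lambda,m_jV\}$. By (13), the procedure halts by round $J$ with probability at least $1-2\delta$. It has then used at most $4\cdot2^J$ labels.

It remains to bound $2^J$. By (1), $V\ge8$. Write $2^j=uV$ with $u\ge2$. Then $j\le2\log_2V\,\log_2u$, and so

$$m_j\le C_1\Big(\log\frac{\log V}\delta+\log u\Big).$$

The right side is at most $u$ whenever $u\ge C_2\log(\log V/\delta)$, where $C_1$ and $C_2\ge2$ are universal constants. Therefore $2^J\le2\max\{\Lambda,\ C_2V\log(\log V/\delta)\}$.

**(c)** Let $V'=V_P(8\epsilon)$ and $N=V'-1$. By (1), $V'\ge1/(8\epsilon)\ge2K/\kappa$. Hence $N\ge V'/2\ge K/\kappa$, and $\Psi_P(N)>8\epsilon$ by the definition of $V'$.

Set $n=\lfloor\kappa V'\log(1/\delta)/(4360K)\rfloor$, and run the learner for at most $n$ requests. If it halts, output its predictor with $U=\epsilon$. Otherwise output any predictor with $U=1$.

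This procedure is $\delta$-valid, and $N$ meets the condition of Theorem 2. Halting implies $U<\Psi_P(N)/8$, which has probability at most $1/2$. ∎

### A.8 Explicit rates

**Proof of Proposition 1.** (a) Fix $q$, with largest coordinate $q_1$ and gap $\Delta$. For the 0–1 loss and $t\ge1$,

$$b_t(q)=\mathbb E\max_k\hat q_{t,k}-q_1=\mathbb E\big[\max_k\hat q_{t,k}-\hat q_{t,1}\big].$$

*Upper bound.* The first expression gives $b_t\le\mathbb E\|\hat q_t-q\|_2\le t^{-1/2}$. Hence $\sum_{t<N}b_t\le2\sqrt N$.

Suppose now that $\Delta>0$. The second expression gives $b_t\le\sum_{k\ne1}\mathbb E(\hat q_{t,k}-\hat q_{t,1})_+$. Consider `Audit` with the convex function $\phi(u)=(u_k-u_1)_+$.

If label $k$ is strictly ahead of label 1, it is not behind after one observation is removed. So $F_t=G_t$ and the audit continues. Otherwise $F_t=0$ and the audit stops.

The audit therefore passes its first step with probability $q_k$. It then waits for a walk with steps in $\{-1,0,1\}$ and drift $-(q_1-q_k)$ to go from 1 to 0. By Lemma 2 and Wald's identity,

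$$\sum_{t\ge1}\mathbb E(\hat q_{t,k}-\hat q_{t,1})_+=\mathbb E\tau-1=\frac{q_k}{q_1-q_k}.$$

Thus $\sum_{t\ge0}b_t\le1+(1-q_1)/\Delta\le1/\Delta$. Together with the previous bound, this proves $\Psi_P\le2\Gamma_P$.

*Lower bound for $K=2$.* Let $\bar\xi_t$ be the average of $t$ independent signs with mean $\Delta$, and let $Z=\bar\xi_t-\Delta$. Then

$$b_t=\tfrac12\big(\mathbb E|\bar\xi_t|-\Delta\big)\ge\tfrac12\mathbb E|Z|-\Delta.$$

Suppose $1\le t\le1/(64\Delta^2)$, so that $\Delta\le1/8$. The fourth central moment of one sign is $(1-\Delta^2)(1+3\Delta^2)\le3(1-\Delta^2)^2$. Hence $\mathbb EZ^4\le3(\mathbb EZ^2)^2$. By Hölder's inequality,

$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\sqrt{\frac{1-\Delta^2}{3t}}\ge\frac1{2\sqrt t}.$$

It follows that $b_t\ge1/(8\sqrt t)$.

Let $t_0=\min\{N,1/(64\Delta^2)\}$. If $t_0\ge1$, each of the first $\lceil t_0\rceil$ terms $b_0,b_1,\dots$ is at least $1/(8\sqrt{t_0})$. If $t_0<1$, we use $b_0=1$. In both cases,

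$$\sum_{t<N}b_t\ge\frac{\sqrt{t_0}}8\ge\frac1{64}\min\{\sqrt N,1/\Delta\}.$$

*Rates.* Under (H1),

$$N\Gamma_P(N)=\int_0^{\sqrt N}P_X(\Delta(X)<1/u)\,du\le1+C_0\int_1^{\sqrt N}u^{-\beta}\,du.$$

Evaluating the integral gives the table.

(b) Here $H(q)=q(1-q)$ and $\mathbb EH(\hat q_t)=(1-1/t)H(q)$. Hence $\mathbb E\,b_t(\eta(X))=R^*/t$ for $t\ge1$. ∎

**Proof of Corollary 1.** Since $\alpha\beta<d$, we have $\theta>2/(1+\beta)$. Proposition 1 then gives $V_P(\epsilon/8)=\tilde O(\epsilon^{-\max\{\theta,1\}})$, and Theorem 3(b) gives the upper bound. The inequality $\theta\ge1$ is equivalent to $2\alpha\beta\le\alpha+d$. The lower bound follows from Theorem 3(c) and $V_P(8\epsilon)\ge1/(8\epsilon)$. ∎

### A.9 Fixed designs and pools

**Proof of Proposition 2.** Let $P_X$ be uniform. Set $J=\lceil(5n)^{\beta/(2+\beta)}\rceil$ and $u=J^{-1/\beta}$. For large $n$, we have $u\le1/2$.

Divide $[0,1]$ into $J$ equal intervals. The requests do not depend on the labels, so some interval $I$ receives at most $n/J$ of them in expectation. Let $P^\pm$ have $\eta=(1\pm u)/2$ on $I$ and $\eta=1$ elsewhere.

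Both distributions satisfy (H1) with $C_0=1$. The excess risk of $h$ is $0$ under $P^+$ and $u/J$ under $P^-$. The Kullback–Leibler divergence between the two laws of the transcript is at most

$$\frac nJ\,u\log\frac{1+u}{1-u}\le3nu^{2+\beta}\le\frac35<\log2.$$

By validity, the event $\{U<u/J\}$ has probability at most $\delta$ under $P^-$. By Lemma 1, its probability under $P^+$ is at most $2\log2/\log(1/\delta)\le1/2$. Finally, $u/J=J^{-(1+\beta)/\beta}\ge c_\beta n^{-(1+\beta)/(2+\beta)}$. ∎

**Proof of Proposition 3.** Each audit uses at least one label, so $n$ audited points suffice. Almost surely, all pool points belong to the support of $P_X$.

Condition on the run up to the $s$-th request, made at a point $x$. Block $s$ has not been used and is independent of this past. For $X'\sim P_X$, the variable $P_X(B(x,\rho(x,X')))$ is stochastically no larger than a uniform variable on $[0,1]$. The nearest neighbor minimizes it over $v$ independent points, so its value there has mean at most $1/(v+1)$.

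By (H2) and Jensen's inequality, the conditional law of the answer is within $L_0v^{-\lambda}\le\delta/n$ of $\eta(x)$ in total variation. Coupling the answers one at a time, the run on the pool agrees with a run on the oracle of Section 2.1 except with probability at most $\delta$. The result now follows from Theorem 1. ∎
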